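# A Short Analysis of Langevin Posterior Sampling for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the sub-optimality guarantee for pessimistic posterior sampling with Langevin Monte Carlo in low-rank Markov decision processes [Anon, Theorem 1]. On every dataset, the density of a Langevin sample is at most a fixed multiple of one fixed Gaussian density. Concentration inequalities for a single function therefore apply to the learned value functions, with no covering argument and no data splitting. The sampling noise also absorbs the optimization error, so the two additive error terms of the original bound disappear whenever that bound is informative. We keep the original ensemble size when $|\mathcal A|\le H|\mathcal S|/\delta$. For larger action sets we let it grow with $\ln|\mathcal A|$, and we show that the original statement is false without some such growth.

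## 1 Introduction

In offline reinforcement learning (RL), a learner must choose a policy from a dataset that it cannot extend. Pessimism protects the learner from actions about which the data say little [JYW21]. One way to obtain pessimism is to draw several randomized value estimates and keep the smallest [NTA23]. This mirrors a device for optimism in online RL [ICN+21].

The algorithm Lin-LMC-PPS of [Anon] draws these estimates by Langevin Monte Carlo (LMC), a sampler also analyzed for bandits and online RL [XZM+22; ILX+24; LAT+26]. The main theorem of [Anon] shows that in low-rank Markov decision processes (MDPs) this algorithm competes with every policy $\pi$ at the rate $\tilde{\mathcal O}(H^2d\sqrt{C_\pi/K})$, even when the data are collected adaptively.

Two difficulties shape its proof. The first is that the regression targets depend on the data being regressed on. The usual remedy, which [Anon] follows, is to cover a class of value functions [JYWJ20]. The alternative in [NTA23] is to split the data, which costs a factor $\sqrt H$. The second difficulty is that a finite Langevin chain is biased. For this reason [Anon] proves only approximate pessimism, and carries an optimization error and a truncation margin through the argument. We know of no other proof of the theorem.

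**Summary of Contributions and Results.**

- One comparison of Gaussian densities (Lemma B.2) handles all dependence on the data. It replaces the high-probability bound on the sample norms, the covering number and the discretization error. It also transfers the Bellman error from the sample to the population, for which [Anon] cites a localized martingale inequality.
- We compare the mean of the chain directly with the true parameter, and find that its bias is at most twice the usual bound on the ridge bias. Pessimism is then exact, and there is no optimization error or truncation margin to track.
- The resulting bound is the leading term of the original, with constant $3$. The only concentration facts we use without proof are Markov's inequality, Hoeffding's lemma and the scalar Gaussian tail bound.

The underlying principles are known. Transferring a fixed-output bound through a density ratio is the basis of max-information and maximal-leakage bounds [DFH+15; EGI19] and of single-draw PAC-Bayes bounds [BF07]. The resemblance between early stopping and ridge regression is classical [YRC07; AKT19]. Our contribution is to show that they remove the two difficulties above.

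## 2 Preliminaries

### 2.1 Episodic Markov decision processes

The MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, horizon $H$, transition kernels $P_h$ and mean rewards $r_h$. Observed rewards lie in $[0,1]$. We write $x=(s,a)$ and
$$(\mathbb B_hV)(x)=r_h(x)+\sum_{s'}P_h(s'|x)V(s').$$
A policy $\pi$ has value functions $V_h^\pi$, and $d_h^\pi$ is the law of $x_h=(s_h,a_h)$ under $\pi$. The sub-optimality of $\tilde\pi$ against $\pi$ is $\mathrm{SubOpt}_\pi(\tilde\pi)=\mathbb E_{s_1}[V_1^\pi(s_1)-V_1^{\tilde\pi}(s_1)]$. It never exceeds $H$.

**Data collection.** The dataset $\mathcal D=\{(x_h^k,r_h^k,s_{h+1}^k)\}_{h\in[H],k\in[K]}$ consists of $K$ episodes. Episode $k$ follows a policy $\mu^k$ that may depend on the earlier episodes. Put $d_h^\mu=\frac1K\sum_kd_h^{\mu^k}$.

**Additional notation.** We write $\|v\|_A^2=v^\top Av$. The standard normal distribution function is $\Phi$, and $\tilde{\mathcal O}$ hides logarithmic factors. A superscript $T$ always denotes a power.

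### 2.2 Low-rank MDPs

**Definition 1** (Low-rank MDP). For each $h$ there are a known map $\phi_h:\mathcal S\times\mathcal A\to\mathbb R^d$, a vector $w_h\in\mathbb R^d$ and a map $\rho_h:\mathcal S\to\mathbb R^d$ with
$$r_h(x)=\langle\phi_h(x),w_h\rangle,\qquad P_h(s'|x)=\langle\phi_h(x),\rho_h(s')\rangle .$$
They satisfy $\|\phi_h(x)\|_2\le1$, $\|w_h\|_2\le\sqrt d$, and $\|\sum_s\rho_h(s)v(s)\|_2\le\sqrt d\,\|v\|_\infty$ for all $v$.

We do not need the further sign and normalization conditions that [Anon] places on $\rho_h$.

## 3 Pessimistic Posterior Sampling with LMC

Lin-LMC-PPS has parameters $\lambda,M,\tau,\eta,T,\iota$. It sets $\tilde V_{H+1}=0$ and performs the following steps for $h=H,\dots,1$.

1. Form the loss
$$L_h(\theta)=\sum_{k=1}^K\big(\langle\phi_h(x_h^k),\theta\rangle-r_h^k-\tilde V_{h+1}(s_{h+1}^k)\big)^2+\lambda\|\theta\|_2^2 .$$
2. Run $M$ independent chains from $\theta_0=0$, using
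$$\theta_t=\theta_{t-1}-\eta\nabla L_h(\theta_{t-1})+\sqrt{2\eta\tau}\,\epsilon_t,\qquad\epsilon_t\sim\mathcal N(0,I_d).$$
Let $\Theta_h=(\theta_h^1,\dots,\theta_h^M)$ be their states after $T$ iterations.
3. Let $\tilde Q_h(x)$ be $\min_i\langle\phi_h(x),\theta_h^i\rangle$ clipped to $[0,(H-h+1)(1+\iota)]$.
4. Let $\tilde\pi_h$ be greedy for $\tilde Q_h$, and set $\tilde V_h(s)=\max_a\tilde Q_h(s,a)$.

The output is $\tilde\pi=(\tilde\pi_1,\dots,\tilde\pi_H)$.

## 4 Theoretical Analysis of Lin-LMC-PPS

**Definition 2** (Concentrability and effective dimension). Let $C_\pi=\max_{h,x}d_h^\pi(x)/d_h^\mu(x)\ge1$, with $0/0=0$. Let
$$\Lambda_h=\lambda I+\sum_{k=1}^K\phi_h(x_h^k)\phi_h(x_h^k)^\top,\qquad D_h=\sum_{k=1}^K\|\phi_h(x_h^k)\|_{\Lambda_h^{-1}}^2=\sum_{i=1}^d\frac{\lambda_i}{\lambda+\lambda_i},$$
where the $\lambda_i$ are the eigenvalues of $\Lambda_h-\lambda I$. Both expressions for $D_h$ equal $\operatorname{tr}(I-\lambda\Lambda_h^{-1})$.

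### 4.1 The guarantee

**Theorem 1.** *Consider a low-rank MDP, and fix $\delta\in(0,1/4]$ and $\lambda>0$. Fix an integer $M$ and a temperature $\tau$ with*
$$M\ge\frac{\ln\max\{H|\mathcal S|/\delta,\ |\mathcal A|\}}{\ln(1/\Phi(1))},\qquad\sqrt\tau\ge4H\big(\sqrt\Gamma+2\sqrt{\lambda d}\big),$$
*where $\Gamma=Md\ln N+\ln(1/\delta)$ and $N=22K(1+K/\lambda)$. Take any $T\ge1$, $\iota\ge0$ and $0<\eta\le1/(2\max_h\lambda_{\max}(\Lambda_h))$. These last three parameters may depend on the data. Put*
$$\beta=(1-2\eta\lambda)^T,\qquad\zeta_{opt}=\sqrt{C_\pi}\,\beta\,H^2(1+\iota)K/\sqrt\lambda .$$
*Then with probability at least $1-4H\delta$, every policy $\pi$ satisfies*
$$\mathrm{SubOpt}_\pi(\tilde\pi)\le3\sqrt{\frac{C_\pi\tau\ln(KM/\delta)}{K}}\sum_{h=1}^H\sqrt{D_h}\;+\;2\zeta_{opt}\mathbf 1\{\beta>1/2\}.\tag{1}$$

The proof is in Appendices A and B.

**Interpretation.** The last term vanishes once $T\ge1/(2\eta\lambda)$. Take $\lambda=1$ and the smallest permitted $M$ and $\tau$. Since $D_h\le d$, the bound is then $\tilde{\mathcal O}(H^2d\sqrt{C_\pi/K})$. It improves to $\tilde{\mathcal O}(H^2\sqrt{dC_\pi/K})$ when $D_h=\tilde{\mathcal O}(1)$.

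**Comparison with the original statement.** The bound of [Anon, Theorem 1] consists of the first term of (1), with $\ln(KHM/\delta)$ as its logarithm, plus $\zeta_{opt}$ and a further term $\zeta_{est}$. So (1) implies it, with the same probability. That statement is vacuous for $\delta>1/4$, and we do not need its lower bounds on $T$ and $\iota$. The other parameters compare as follows.

- *Step size.* The original statement lists only $\eta\lambda<1/2$, which permits divergent chains. Its proof takes $\eta=1/(2\lambda_{\max}(\Lambda_h))$ [Anon, Lemma B.1], and we make this scale a hypothesis. If $\eta$ varies with $h$, our proof is unchanged with $\beta$ read as its largest value.
- *Temperature.* Our threshold is $\sqrt\tau=\tilde{\mathcal O}(H\sqrt d\max\{\sqrt\lambda,1\})$, as in the original statement. Our hidden logarithms include $\sqrt M$, which is missing from the explicit constant in [Anon, Lemma B.3]. That lemma covers value functions built from one parameter vector, whereas $\tilde V_{h+1}$ is built from $M$ of them. Covering all $M$ vectors produces the same factor $\sqrt M$.
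- *Ensemble size.* Since $\Phi(1)=1-\Phi(-1)$, our threshold is exactly the original one when $|\mathcal A|\le H|\mathcal S|/\delta$. The next result shows that some dependence on $|\mathcal A|$ is unavoidable.

### 4.2 The ensemble size

The two results below are proved in Appendix C. Theorem 1 does not rely on them.

**Proposition 1.** *With $M=\lceil\ln(H|\mathcal S|/\delta)/\ln(1/\Phi(1))\rceil$ and no restriction on $|\mathcal A|$, the conclusion of [Anon, Theorem 1] can fail.*

In contrast, the dependence on $|\mathcal S|$ can be removed from $M$, and hence from $\tau$ and from the rate.

**Proposition 2.** *Let $\iota=0$. Theorem 1 remains true, with $H^2/K$ added to (1), if its condition on $M$ is replaced by*
$$M\ge\frac{\ln(d^{3/2}K|\mathcal A|/\delta)}{\ln(1/\Phi(1/2))}.$$

## 5 Conclusion and Discussion

**Conclusion.** The Langevin noise was introduced to create pessimism. The same noise limits how strongly the learned functions depend on the data, and it dominates the bias of a finite chain. With these two facts, the analysis needs concentration only for fixed functions.

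**Scope.** We do not treat the extension to neural networks in [Anon, Theorem 2]. We also make no claim that the logarithmic factors in $\tau$ are optimal.

## Appendix A  A Supporting Lemma

Whenever $h$ is fixed, we abbreviate $\phi_k=\phi_h(x_h^k)$ and $\Lambda=\Lambda_h$. Note that $\lambda I\preceq\Lambda\preceq(\lambda+K)I$. Define
$$W(V)=\sum_{k=1}^K\phi_k\,\big(r_h^k+V(s_{h+1}^k)-\mathbb B_hV(x_h^k)\big).$$
The lemma below records two standard bounds, with proofs for completeness. The first is the method of mixtures [AYPS11], and the second is a multiplicative Chernoff bound.

**Lemma A.1** (Fixed functions). *Fix $h$ and non-random functions $V:\mathcal S\to[0,H-1]$ and $g:\mathcal S\times\mathcal A\to[-H,H]$. Each of the following inequalities fails with probability at most $e^{-\Gamma}$:*
$$\|W(V)\|_{\Lambda^{-1}}^2\le H^2\Gamma,\tag{2}$$
$$K\,\mathbb E_{x\sim d_h^\mu}[g(x)^2]\le2\sum_kg(x_h^k)^2+2H^2\Gamma.\tag{3}$$

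*Proof.* Hoeffding's lemma states that a centered variable $\xi$ with range of length $H$ satisfies $\mathbb Ee^{t\xi}\le e^{t^2H^2/8}$. Given the history up to $x_h^k$, the $k$-th residual in $W(V)$ is such a variable. Taking $t=2\langle u,\phi_k\rangle/H$ and conditioning successively gives, for each $u\in\mathbb R^d$,
$$\mathbb E\exp\Big(\tfrac2H\langle u,W(V)\rangle-\tfrac12\sum_k\langle u,\phi_k\rangle^2\Big)\le1 .$$
Averaging over $u\sim\mathcal N(0,I/\lambda)$ yields
$$\mathbb E\Big[\det(\Lambda/\lambda)^{-1/2}\exp\big(2\|W(V)\|^2_{\Lambda^{-1}}/H^2\big)\Big]\le1 .$$
Since $\det(\Lambda/\lambda)^{1/2}\le(1+K/\lambda)^{d/2}\le e^\Gamma$, Markov's inequality gives (2).

For (3), let $X_k=g(x_h^k)^2/H^2\in[0,1]$, and let $\bar X_k$ be its mean given the earlier episodes. Then $H^2\sum_k\bar X_k$ is the left side of (3). Because $e^{-t}\le1-t/2$ on $[0,1]$, the conditional mean of $e^{-X_k}$ is at most $e^{-\bar X_k/2}$. Hence $\mathbb E\exp\sum_k(\bar X_k/2-X_k)\le1$, and Markov's inequality gives (3). $\square$

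## Appendix B  Proof of Theorem 1

### B.1 Preparation

In this subsection we assume $\iota=0$ and $\beta\le1/2$. Section B.2 reduces the theorem to this case. Fix $h$, and let
$$\hat\theta=\Lambda^{-1}\sum_k\phi_k\big(r_h^k+\tilde V_{h+1}(s_{h+1}^k)\big)$$
be the minimizer of $L_h$. Put $A=I-2\eta\Lambda$ and $R=A^T$. The Gaussian form of the iterates is well known [XZM+22; ILX+24; Anon].

**Lemma B.1** (Law of the samples). *Given $\mathcal D$ and $\Theta_{h+1},\dots,\Theta_H$, the samples $\theta_h^i$ are i.i.d. $\mathcal N(m,\Sigma)$, where*
$$m=(I-R)\hat\theta,\qquad0\preceq R\preceq\lambda\Lambda^{-1}\preceq I,\qquad\tfrac\tau4\Lambda^{-1}\preceq\Sigma\preceq\tau\Lambda^{-1}.$$

*Proof.* The update reads $\theta_t-\hat\theta=A(\theta_{t-1}-\hat\theta)+\sqrt{2\eta\tau}\,\epsilon_t$. This gives the mean $m$ and the covariance $\Sigma=2\eta\tau\sum_{t=0}^{T-1}A^{2t}$.

Consider an eigenvalue $z\ge\lambda$ of $\Lambda$, and put $a=1-2\eta z\in[0,1)$. Bernoulli's inequality gives $a\le(1-2\eta\lambda)^{z/\lambda}$. The corresponding eigenvalues of $R$ and $\Sigma$ therefore satisfy
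$$a^T\le2^{-z/\lambda}\le\min\Big\{\frac12,\frac\lambda z\Big\},\qquad\frac\tau z\cdot\frac{1-a^{2T}}{1+a}\in\Big[\frac\tau{4z},\frac\tau z\Big].\qquad\square$$

The next lemma lets us treat the samples as if they had been fixed before the data were collected.

**Lemma B.2** (Change of measure). *Let $\Theta=(\Theta_h,\Theta_{h+1})$, or $\Theta=\Theta_H$ if $h=H$. For every measurable set $E$,*
$$\Pr\big((\mathcal D,\Theta)\in E\big)\le N^{Md}\sup_\vartheta\Pr\big((\mathcal D,\vartheta)\in E\big),$$
*where $\vartheta$ ranges over non-random values.*

*Proof.* Put $\sigma^2=2K\tau/\lambda$. Let $p$ be the density of $\mathcal N(0,\sigma^2I)$, which does not depend on the data. Let $q$ be the density of $\mathcal N(m,\Sigma)$.

The regression targets lie in $[0,H]$, so $\lambda\|\hat\theta\|_2^2\le L_h(\hat\theta)\le L_h(0)\le KH^2\le K\tau$. With Lemma B.1 this gives
$$\|m\|_2^2\le\frac{\sigma^2}2,\qquad\frac\tau{4(\lambda+K)}I\preceq\Sigma\preceq\frac{\sigma^2}2I .$$
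Using $\|\theta\|_2^2\le2\|\theta-m\|_2^2+2\|m\|_2^2$, we obtain for all $\theta$
$$\frac{q(\theta)}{p(\theta)}\le\Big(\frac{4\sigma^2(\lambda+K)}\tau\Big)^{d/2}\exp\Big(\frac{\|\theta\|_2^2}{2\sigma^2}-\frac{\|\theta-m\|_2^2}{\sigma^2}\Big)\le\big(8K(1+K/\lambda)\big)^{d/2}e^{1/2}\le N^{d/2}.$$

This holds at every timestep, whatever the data and the previously drawn samples. Since $\Theta$ consists of at most $2M$ samples, its density given $\mathcal D$ is at most $N^{Md}\bar p$, where $\bar p$ is a product of copies of $p$. By Fubini's theorem,
$$\Pr\big((\mathcal D,\Theta)\in E\big)\le N^{Md}\int\Pr\big((\mathcal D,\vartheta)\in E\big)\,\bar p(\vartheta)\,d\vartheta.\qquad\square$$

### B.2 Proof of Theorem 1

Write $\ell=\ln(KM/\delta)\ge1$ and $\mathrm{err}_h=\mathbb B_h\tilde V_{h+1}-\tilde Q_h$.

**Reductions.** The vector $u=\sum_s\rho_h(s)$ satisfies $\|u\|_2^2\le d$ and $\langle\phi_h(x),u\rangle=1$ for all $x$. Thus no feature vector is zero, and Cauchy–Schwarz gives
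$$1\le\|\phi_k\|^2_{\Lambda^{-1}}\|u\|_\Lambda^2\le\|\phi_k\|^2_{\Lambda^{-1}}(K+\lambda d).$$
Hence $D_h\ge K/(K+\lambda d)$. If $K\le\lambda d$, then $\tau D_h/K\ge\tau/(2\lambda d)\ge H^2$, and (1) is trivial. So assume $K>\lambda d$, which gives $D_h\ge1/2$ and $K\ge\sqrt\lambda$.

On datasets with $\beta>1/2$ we now have $2\zeta_{opt}\ge H$, so (1) holds for any output. We may therefore increase $T$ on those datasets and assume $\beta\le1/2$ throughout. We take $\iota=0$ until the last step.

**Four events.** Fix $h$, and define
$$Z_i(x)=\frac{\langle\phi_h(x),\theta_h^i-m\rangle}{\|\phi_h(x)\|_\Sigma}.$$
For each $x$, under the conditioning of Lemma B.1, the variables $Z_1(x),\dots,Z_M(x)$ are independent standard normals. Each of the following events fails with probability at most $\delta$:

- $E_1$: inequality (2) holds for $V=\tilde V_{h+1}$.
- $E_2$: inequality (3) holds for $g=\mathrm{err}_h$.
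- $E_3$: $|Z_i(x_h^k)|\le\sqrt{2\ell}$ for all $i$ and $k$.
- $E_4$: $\min_iZ_i(x)\le-1/2$ for all $x$.

Indeed, the functions $\tilde V_{h+1}$ and $\mathrm{err}_h$ are determined by $\Theta$ alone. For every value of $\Theta$ they take values in $[0,H-1]$ and $[-H,H]$, respectively. By Lemmas A.1 and B.2, each of $E_1$ and $E_2$ fails with probability at most $N^{Md}e^{-\Gamma}=\delta$.

The tail bound $\Pr(|Z|>t)\le e^{-t^2/2}$ shows that $E_3$ fails with probability at most $KMe^{-\ell}=\delta$. Finally, $\Phi(1/2)<0.7<\Phi(1)^2$, so $E_4$ fails with probability at most
$$|\mathcal S||\mathcal A|\,\Phi(1/2)^M\le\big(|\mathcal S|\Phi(1)^M\big)\big(|\mathcal A|\Phi(1)^M\big)\le\delta .$$
From now on assume that all four events hold for all $h$. This has probability at least $1-4H\delta$.

**The mean is within half a standard deviation of the truth.** By Definition 1, $\mathbb B_h\tilde V_{h+1}=\langle\phi_h,\theta^*\rangle$, where $\theta^*=w_h+\sum_s\rho_h(s)\tilde V_{h+1}(s)$ has norm at most $H\sqrt d$. With $W=W(\tilde V_{h+1})$ we have $\hat\theta-\theta^*=\Lambda^{-1}(W-\lambda\theta^*)$, and so
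$$m-\theta^*=(I-R)\Lambda^{-1}(W-\lambda\theta^*)-R\theta^* .$$
The matrix $R$ commutes with $\Lambda$, and $0\preceq R\preceq\lambda\Lambda^{-1}\preceq I$. Hence $E_1$ gives
$$\|m-\theta^*\|_\Lambda\le\|W\|_{\Lambda^{-1}}+2\lambda\|\theta^*\|_{\Lambda^{-1}}\le H\sqrt\Gamma+2H\sqrt{\lambda d}\le\sqrt\tau/4 .$$
Since $\|\phi_h(x)\|_\Sigma\ge\frac{\sqrt\tau}2\|\phi_h(x)\|_{\Lambda^{-1}}$, Cauchy–Schwarz shows that for every $x$,
$$\min_i\langle\phi_h(x),\theta_h^i\rangle-\mathbb B_h\tilde V_{h+1}(x)=\|\phi_h(x)\|_\Sigma\Big(\min_iZ_i(x)+b(x)\Big),\qquad|b(x)|\le\tfrac12.\tag{4}$$

**The Bellman error is small under $\pi$.** The clipping interval $[0,H-h+1]$ contains $\mathbb B_h\tilde V_{h+1}(x)$, so clipping does not increase the distance to this value. By (4) and $E_3$,
$$|\mathrm{err}_h(x_h^k)|\le\big(\sqrt{2\ell}+\tfrac12\big)\|\phi_k\|_\Sigma\le2\sqrt{\ell\tau}\,\|\phi_k\|_{\Lambda^{-1}} .$$
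Now use $E_2$, together with $2H^2\Gamma\le\tau/8$ and $D_h\ge1/2$:
$$K\,\mathbb E_{d_h^\mu}[\mathrm{err}_h^2]\le8\ell\tau D_h+2H^2\Gamma\le9\ell\tau D_h .$$
Therefore every policy $\pi$ satisfies
$$\mathbb E_\pi[\mathrm{err}_h(x_h)]\le\sqrt{C_\pi\,\mathbb E_{d_h^\mu}[\mathrm{err}_h^2]}\le3\sqrt{C_\pi\ell\tau D_h/K}.\tag{5}$$

**Pessimism.** By (4) and $E_4$, for all $x$,
$$\min_i\langle\phi_h(x),\theta_h^i\rangle\le\mathbb B_h\tilde V_{h+1}(x)\le H-h+1.\tag{6}$$
As $\mathbb B_h\tilde V_{h+1}\ge0$, it follows that $\mathrm{err}_h\ge0$ everywhere.

**Conclusion.** For any policy $\pi$, telescoping gives
$$\mathbb E_{s_1}\big[V_1^\pi(s_1)-\tilde V_1(s_1)\big]=\sum_h\mathbb E_\pi\big[\mathbb B_h\tilde V_{h+1}(x_h)-\tilde V_h(s_h)\big]\le\sum_h\mathbb E_\pi[\mathrm{err}_h(x_h)],$$
with equality for the greedy policy $\tilde\pi$. Subtracting yields the decomposition of [JYW21]:
$$\mathrm{SubOpt}_\pi(\tilde\pi)\le\sum_h\mathbb E_\pi[\mathrm{err}_h(x_h)]-\sum_h\mathbb E_{\tilde\pi}[\mathrm{err}_h(x_h)].\tag{7}$$
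The first sum is bounded by (5), and the second is nonnegative. This proves (1) for $\iota=0$.

By (6), the upper clipping never acts on our event. Backward induction on $h$ then shows that a run with any $\iota\ge0$, on the same data and noise, produces the same functions $\tilde Q_h$. So (1) holds for every $\iota\ge0$. $\square$

## Appendix C  Proofs of the Results on the Ensemble Size

### C.1 Proof of Proposition 1

Take $H=1$, two states and $\delta=1/16$, so that $M$ is an absolute constant. Let $d=2^M+1$ and $\mathcal A=[d]$. In terms of the standard basis of $\mathbb R^d$, set
$$\rho(s)=e_1,\qquad\phi(s,1)=\tfrac12e_1,\qquad\phi(s,a)=\tfrac12(e_1+e_a)\ \ (a\ge2),\qquad w=e_1-\sum_{a\ge2}e_a .$$
This MDP satisfies Definition 1, and also the further conditions on $\rho$ in [Anon]. Action $1$ pays $1/2$ and all other actions pay $0$, deterministically. Let both the behavior policy and $\pi$ always play action $1$, so that $C_\pi=1$ and $D_1\le1$.

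Take $\lambda=\iota=1$ and $\eta=1/(2\lambda_{\max}(\Lambda_1))$, and choose $T$ so large that $\beta\le K^{-2}$. Let $\tau>0$ be at most polylogarithmic in $K$. The original theorem then asserts that, with probability at least $3/4$, the sub-optimality is bounded by a quantity that tends to $0$ as $K\to\infty$.

Here $\Lambda_1=\operatorname{diag}(1+K/4,1,\dots,1)$. By the computation in Lemma B.1, all coordinates of all samples are independent Gaussians. The first coordinates tend to $1$ in probability, and the others are centered and nondegenerate. With probability $1-(1-2^{-M})^{2^M}\ge1-1/e$, some coordinate $a\ge2$ is positive in all $M$ samples. In that case $\tilde Q_1(s,a)>\tilde Q_1(s,1)$, provided $\tilde Q_1(s,1)\in(0,1)$. So the sub-optimality equals $1/2$ with probability at least $1-1/e-o(1)$, which contradicts the assertion. $\square$

### C.2 Proof of Proposition 2

The lower bound on $M$ was used only for $E_4$, and (5) does not use $E_4$. We replace this event using a measure that dominates all state distributions, as in the notion of coverability [XFB+23].

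Let $\nu_1$ be the initial distribution, and let $\nu_h(s)=\|\rho_{h-1}(s)\|_1$ for $h\ge2$. Every policy visits $s$ at step $h$ with probability at most $\nu_h(s)$. Applying Definition 1 to the sign pattern of each coordinate of $\rho_{h-1}$ gives $\nu_h(\mathcal S)\le d^{3/2}$.

Let $U_h$ be the set of states $s$ such that $\min_iZ_i(s,a)>-1/2$ for some $a$. Then
$$\mathbb E\,\nu_h(U_h)\le d^{3/2}|\mathcal A|\,\Phi(1/2)^M\le\delta/K .$$
By Markov's inequality, $\nu_h(U_h)\le1/K$ with probability at least $1-\delta$. Use this event in place of $E_4$. By (4), $\mathrm{err}_h\ge0$ at states outside $U_h$, and $\mathrm{err}_h\ge-H$ everywhere. The second sum in (7) is therefore at least $-H^2/K$. $\square$
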